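# SINGLE-AGENT IDENTIFIABILITY OF NOISY DISTRIBUTED OPTIMIZATION WITH IRREDUCIBLE ANALYTIC OBJECTIVES ON WEIGHT-BALANCED DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what one agent can learn about the rest of a network by running a proportional-integral algorithm for distributed convex optimization under persistent noise. The digraph is strongly connected and weight-balanced, and the gain is at least 2 and makes the dynamics contractive. The noise is additive, white, nondegenerate, of constant covariance, and independent across agents. The local objectives are analytic with bounded Hessian in a complex tube, and they are irreducible, which in dimension one just means not quadratic. We show that, given the gain and the agent's own objective, the stationary law of its own estimate determines the number of agents, the weighted digraph up to relabeling, every local objective up to an affine term, and the sum of the objectives up to a constant. The agent injects no signal and does not know the noise, and no genericity is required of the weights. The conclusion fails without noise and fails for quadratic objectives. The result is qualitative and gives no bound on the observation time. The proof combines commutators of the generator, large-translation limits, and Fourier analysis.

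## 1. Introduction

In distributed optimization each agent holds a private objective and communicates only with its neighbors. Mateos-Núñez and Cortés [12] proved that the proportional-integral algorithm of [16, 3] tolerates persistent noise: the estimates remain close to the minimizer in second moment. They never come to rest, however. Each private gradient keeps being evaluated at new points, and the outcomes affect the motion of all the other agents. We ask what an agent can infer from the residual motion of its own estimate. Under the hypotheses below, it can infer essentially the whole network.

*Literature review.* The question connects privacy in distributed optimization with network identification.

On the privacy side, [13] shows that vanishing message noise cannot make an asymptotically stable algorithm differentially private against an adversary who sees all messages. An adversary who sees all messages of a gradient-tracking method and knows its parameters recovers the gradients along the trajectory [11, Theorem 1]. Curious nodes that know the mixing matrix can reconstruct data of distant nodes from noiseless iterations [2]. In the other direction, [5] protects the affine parts of the objectives by perturbations of zero sum.

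On the identification side, linear networks cannot in general be recovered from few measurements [4, 7], and nonlinearity is known to help. The closest results we know are [15] and [1]. Vizuete and Hendrickx [15] identify nonlinear edge functions from few measured nodes, when the topology is known and every node is excited by a known input. Albertini and Sontag [1] recover generic recurrent networks with a known activation function from their noiseless input-output map. We know of no result that recovers both an unknown topology and unknown nonlinearities from one node, with unobserved noise as the only excitation.

Several of our tools have precedents. Commutators of a generator with an output form the estimation algebra of nonlinear filtering [6]. Producing new constant vector fields from large translations is the saturation method of geometric control [9]. Matching two systems through their observable functions comes from realization theory [14]. The use of nonlinearity to remove ambiguities of linear Gaussian models appears in causal discovery [8].

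*Statement of contributions.* We consider the algorithm of [12] in its contractive regime, with constant nondegenerate noise that is independent across agents, and with irreducible analytic objectives. Our main result concerns two such networks that share the gain and the objective of agent 1. If the estimate of agent 1 has the same stationary law in both, then their weighted digraphs are isomorphic, and corresponding objectives differ by affine functions whose slopes sum to zero. This remaining ambiguity is unavoidable.

The theorem covers every strongly connected, weight-balanced digraph, including symmetric ones whose linearized dynamics is neither controllable nor observable from agent 1. As a consequence, one infinite trajectory of one estimate almost surely reveals the digraph, the Hessian function of every objective, and the exact global minimizer. Examples show that neither the noise nor irreducibility can be dropped.

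*Organization.* Section 2 collects preliminaries and Section 3 describes the model. Section 4 states the main result, which Section 5 proves. Section 6 concludes, and the appendix contains a lemma from Fourier analysis.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\mathbb 1$ for the vector of ones, $M^+$ for the pseudoinverse of $M$, and $[R,R']=RR'-R'R$. A function is identified with the operator of multiplication by it, and $X\cdot\partial$ is differentiation along the vector field $X$. For a constant vector $\xi$ we also write $\partial_\xi$.

A *tube* is a set $\{v\in\mathbb C^n:|\operatorname{Im}v|<\rho\}$ with $\rho>0$. We use two classes of real functions on $\mathbb R^n$.

- $\mathcal S$ consists of the smooth functions each of whose derivatives, including the function itself, is bounded by $Ce^{C|v|}$ for some $C$.
- $\mathcal A\subset\mathcal S$ consists of the functions that extend holomorphically to some tube with such a bound.

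A sequence in $\mathcal S$ *converges dominatedly* if each derivative converges pointwise and obeys such a bound uniformly along the sequence.

### 2.2. Graph theory

A weighted digraph on $\{1,\dots,N\}$ is given by a nonnegative matrix $\mathsf A=(\mathsf a_{kj})$ with zero diagonal. There is an edge $(k,j)$, meaning that $k$ hears $j$, when $\mathsf a_{kj}>0$. The Laplacian is $\mathsf L=\operatorname{diag}(\mathsf A\mathbb 1)-\mathsf A$, and the digraph is weight-balanced if $\mathbb 1^\top\mathsf L=0$. If it is also strongly connected, then $\mathsf L$ and $\mathsf L^\top$ have kernel $\operatorname{span}\{\mathbb 1\}$ and range $\mathbb 1^\perp$. We set $\mathbf L=\mathsf L\otimes \mathrm I_d$.

### 2.3. Stochastic differential equations

Consider $\mathrm dv=b(v)\,\mathrm dt+Q^{1/2}\mathrm dB$, where $Q\succ0$ is constant and all derivatives of $b$ of positive order are bounded. The generator $\mathcal L=b\cdot\partial+\frac12\partial^\top Q\,\partial$ satisfies

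$$
[\mathcal L,g]=(\mathcal Lg)+(Q\nabla g)\cdot\partial,\qquad
[[\mathcal L,g],\tilde g]=\nabla g^\top Q\nabla\tilde g,\qquad
[\alpha\cdot\partial,\mathcal L]=(Db\,\alpha)\cdot\partial \tag{2.1}
$$

for functions $g,\tilde g$ and constant vectors $\alpha$. For $u\in\mathcal S$, the transition semigroup obeys Dynkin's formula $P_tu=u+\int_0^tP_s\mathcal Lu\,\mathrm ds$, and $|P_tu|\le Ce^{C|v|}$ on bounded time intervals.

The drift is *contractive* if there are $P\succ0$ and $c>0$ such that

$$
(v-\bar v)^\top P\,(b(v)-b(\bar v))\le-c\,|v-\bar v|^2\qquad\text{for all }v,\bar v. \tag{2.2}
$$

We use the following standard consequences; see [10]. Solutions driven by the same noise approach each other exponentially fast. There is a unique invariant law $\mu$, and the stationary process is ergodic. The law $\mu$ has a positive density, by ellipticity. It has Gaussian tails, because $\exp(\theta v^\top Pv)$ is a Lyapunov function for small $\theta>0$.

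## 3. Network model and problem statement

Each of $N\ge2$ agents has a convex objective $f_k:\mathbb R^d\to\mathbb R$, an estimate $x^k\in\mathbb R^d$, and an integrator state $z^k\in\mathbb R^d$. The digraph is strongly connected and weight-balanced. With $\tilde f(x)=\sum_kf_k(x^k)$, the algorithm is

$$
\begin{aligned}
\mathrm dx&=-\big(\nabla\tilde f(x)+\gamma\mathbf Lx+\mathbf Lz\big)\mathrm dt+\Sigma^1\mathrm dB,\\
\mathrm dz&=\mathbf Lx\,\mathrm dt+\Sigma^2\mathrm dB .
\end{aligned}\tag{3.1}
$$

The drift $b$ does not change when the same vector is added to every $z^k$. We therefore regard the state $v=(x,z)$ as an element of the quotient by these translations. Functions of $v$ then satisfy $\sum_k\partial_{z^k}u=0$.

**Definition 3.1.** (Irreducible objective). Let $\mathcal H(f)$ be the linear span of the matrices $\nabla^2f(x)-\nabla^2f(\bar x)$, for $x,\bar x\in\mathbb R^d$. The function $f$ is *irreducible* if $\mathcal H(f)\ne\{0\}$ and the only subspaces invariant under all of $\mathcal H(f)$ are $\{0\}$ and $\mathbb R^d$.

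For $d=1$, this says that $f$ is not a polynomial of degree at most two. For $d>1$, it also excludes functions that split, up to a quadratic, along an orthogonal decomposition of $\mathbb R^d$.

A network is *admissible* if the following hold.

- **(A1)** Each $f_k$ is irreducible and extends holomorphically to a tube on which its Hessian is bounded.
- **(A2)** The matrices $\Sigma^1,\Sigma^2$ are constant. The noises of different agents are independent, and the noise entering $(x^k,z^k)$ has covariance $Q_k\succ0$.
- **(A3)** $\gamma\ge2$, and the drift is contractive on the quotient space.

We write $S_k$ for the block of $Q_k$ that corresponds to $x^k$, and $S=\operatorname{diag}(S_1,\dots,S_N)$.

*Remark 3.2.* (Scope of the hypotheses). Hypothesis (A1) holds for a convex quadratic plus a logistic loss $\sum_m\log(1+e^{c_m^\top x})$, provided the $c_m$ are nonzero, are pairwise nonparallel, span $\mathbb R^d$, and cannot be split into two mutually orthogonal groups. In that case $\mathcal H(f)=\operatorname{span}\{c_mc_m^\top\}$.

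Hypothesis (A2) holds for the communication and computation noise of [12, Remark 4.1] with constant invertible weighting matrices.

Hypothesis (A3) holds under the conditions of [12, Theorem 4.2], and so for all large $\gamma$ when one objective is strongly convex. Indeed, the co-coercivity and the lower Lipschitz bound of [12, Theorem 5.2] hold with respect to every point. The computation in [12, Proposition 5.3] therefore applies to the difference of any two states, and gives (2.2) with the matrix $\mathrm P_\beta$ defined there. •

Agent 1 knows $\gamma$ and $f_1$, follows (3.1), and records only its own estimate $x^1$. It does not know $N$, the weights, the other objectives, the noise covariances, or any noise sample. Our goal is to determine what this record reveals about the digraph and the objectives.

## 4. Identifiability from a single estimate

We call two networks *equivalent* if they have the same number of agents and, after relabeling the agents other than agent 1,

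$$
\mathsf A'=\mathsf A,\qquad \nabla f_k'=\nabla f_k+p_k\quad\text{for all }k,\qquad\sum_kp_k=0,
$$

for some constant vectors $p_k$. Equivalent networks have the same total objective up to a constant, and hence the same minimizer.

Such slopes cannot be detected from the stationary estimates. The vector $p=(p_k)$ lies in the range of $\mathbf L$, so the substitution $z\mapsto z+\mathbf L^+p$ removes it from (3.1). Our main result says that nothing else about the digraph and the gradients stays hidden.

**Theorem 4.1.** (One estimate determines the network). *Consider two admissible networks with the same $d$, $\gamma$ and $f_1$, and possibly different sizes, digraphs and noise covariances. If the stationary process $x^1(\cdot)$ has the same law in both, then the networks are equivalent.*

The proof is given in Section 5. By ergodicity, the theorem has a consequence for a single execution.

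**Corollary 4.2.** (Recovery from one trajectory). *Fix $d$, $\gamma$ and $f_1$. There is a map from paths to equivalence classes of networks with the following property. For every admissible network with these data and every initial condition, it sends $(x^1(t))_{t\ge0}$ to the class of that network almost surely.*

*Proof.* Take a countable family of bounded Lipschitz functions $\psi(x^1(t_1),\dots,x^1(t_n))$, with rational times, whose expectations determine the law of a continuous process. By contraction and ergodicity, the time averages

$$
\frac1T\int_0^T\psi\big(x^1(t+t_1),\dots,x^1(t+t_n)\big)\,\mathrm dt
$$

converge almost surely to the stationary expectations. By Theorem 4.1, these limits are compatible with only one class. ∎

Thus inequivalent admissible networks induce mutually singular laws on the infinite record of agent 1. This holds however large the noise is, and however far from agent 1 the networks differ.

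*Remark 4.3.* (Noise and irreducibility are needed). Without noise, the stationary estimate is constant and reveals only the minimizer.

For the next two examples, take $Q_k=\mathrm I$, unit weights, $N\ge3$, and $\gamma$ large. First let every $f_k$ equal $|x|^2/2$. Then $x^1$, $z^1$, $\sum_{k\ge2}x^k$ and $\sum_{k\ge2}z^k$ obey the same closed equations on the complete graph as on the undirected star centered at agent 1. The graph is therefore not determined.

Next, on the complete graph with $d=2$, let $f_k(x)=\phi_k(x_1)+\chi_k(x_2)$. The two coordinates evolve independently, so exchanging $\chi_2$ and $\chi_3$ preserves the law of $x^1$. The objectives are therefore not determined in general. •

## 5. Operator analysis of the dynamics

Fix two networks $\mathcal N,\mathcal N'$ as in Theorem 4.1, with invariant laws $\mu,\mu'$. We build an algebra of operators on which the two networks must agree. It first contains only the generator and functions of $x^1$. We enlarge it with translations that reach every agent, and then with functions that serve as local coordinates for all the estimates. In those coordinates the two dynamics can be compared directly.

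We use irreducibility through the following facts.

**Lemma 5.1.** (Consequences of irreducibility). *Let $f$ satisfy (A1).*

*(i) There is no $\xi\ne0$ for which $\nabla^2f\,\xi$ is constant.*

*(ii) For every $m$ and $x$, the vectors $\partial^I\nabla f(x)$ with $|I|\ge m$ span $\mathbb R^d$.*

*(iii) $\mathcal H(f)$ is spanned by the matrices $\partial_\xi\partial_\eta\nabla^2f(x)-\partial_\xi\partial_\eta\nabla^2f(\bar x)$.*

*Proof.* The common kernel of $\mathcal H(f)$ is a proper invariant subspace, which gives (i). If $\xi$ is orthogonal to the vectors in (ii), then $\partial_\xi f$ is a polynomial by analyticity. Its gradient is bounded, hence constant, so $\xi=0$ by (i). For (iii), a linear functional $\lambda$ annihilates the given matrices exactly when $\lambda(\nabla^2f)$ has constant second derivatives. Since $\lambda(\nabla^2f)$ is bounded, this happens exactly when it is constant. ∎

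### 5.1. Matched operators

From now on, functions, vectors and operators come in pairs, with one member for each network. An unprimed formula stands for the pair. Equivalently, we work on the disjoint union of the two state spaces, which carries the signed measure

$$
\omega(u)=\int u\,\mathrm d\mu-\int u'\,\mathrm d\mu' .
$$

Write $y=x^1$. A *word* is a finite, possibly empty, product of factors $\mathcal L$ and $\psi(y)$, where $\psi\in\mathcal S$ is the same in both networks. Define

$$
\mathcal E=\{u\in\mathcal S:\ \omega(Ru)=0\text{ for every word }R\},\qquad\mathcal E_a=\mathcal E\cap\mathcal A .
$$

An operator is *matched* if it maps $\mathcal E_a$ into itself. An *affine operator* has the form $h=\ell\cdot v+c+\alpha\cdot\partial$, with real constants $\ell,c,\alpha$ that may differ between the networks. Its exponential is

$$
(e^{\tau h}u)(v)=\exp\!\big(\tau(\ell\cdot v+c)+\tfrac12\tau^2\,\ell\cdot\alpha\big)\,u(v+\tau\alpha).
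$$

The conjugation $R\mapsto e^{\tau h}Re^{-\tau h}$ acts on differential operators by the substitution

$$
v\mapsto v+\tau\alpha,\qquad\partial\mapsto\partial-\tau\ell. \tag{5.1}
$$

**Lemma 5.2.** (Closure properties).

*(i) $\mathcal E$ contains $1$, is invariant under words, and is closed under dominated convergence.*

*(ii) The matched operators form an algebra that contains $\mathcal L$ and $\psi(y)$ for $\psi\in\mathcal A$. If the coefficients of matched differential operators of bounded order converge dominatedly to functions in $\mathcal A$, then the limit is matched.*

*(iii) If an affine operator $h$ is matched, then so is $e^{\tau h}$ for every $\tau\in\mathbb R$.*

*Proof.* By hypothesis, the correlations

$$
\int\psi_0\,P_{t_1}\big(\psi_1P_{t_2}(\cdots P_{t_n}\psi_n)\big)\,\mathrm d\mu
$$

agree in the two networks. Use Dynkin's formula to differentiate at $t_n=0$ any number of times, then at $t_{n-1}=0$, and so on. This gives $\omega(R1)=0$ for every word $R$. The rest of (i), and (ii), follow from the definitions and the Gaussian tails of $\mu,\mu'$.

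For (iii), let $u\in\mathcal E_a$. The function $\tau\mapsto e^{\tau h}u$ is holomorphic in a disk whose radius depends only on $\alpha$ and on the tube of $u$. Its Taylor coefficients $h^nu/n!$ lie in $\mathcal E_a$. By Cauchy's estimates, the series converges dominatedly on a smaller disk. Hence $e^{\tau h}u\in\mathcal E_a$ for small real $\tau$. This function extends to the same tube as $u$, so the step can be iterated. ∎

### 5.2. Translations and linear functions

The first step uses the nonlinearity of $f_1$. It shows that the passive record determines the response to a displacement of $x^1$.

**Lemma 5.3.** (Displacement of the observer). *The operator $\xi\cdot\partial_y$ is matched for every $\xi\in\mathbb R^d$.*

*Proof.* We show that it preserves $\mathcal E$. Let $A_\xi=[\mathcal L,\xi\cdot y]$, and for a vector field $c(y)$ put $A_c=\sum_ic_i(y)A_{e_i}$. By (2.1) and (A2),

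$$
A_\xi=-\xi\cdot\nabla f_1(y)+(\text{linear function})+(S_1\xi)\cdot\partial_y+(\text{constant vector})\cdot\partial_{z^1}.
$$

Applying $[A_\xi,\eta\cdot y]=\eta^\top S_1\xi$ to $1$ shows that $S_1=S_1'$. With $H=\nabla^2f_1(y)$, another use of (2.1) gives

$$
[\mathcal L,A_\xi]=-A_{H\xi}+(HS_1\xi)\cdot\partial_y+R,
$$

where $R$ is a sum of functions of single estimates $x^j$, a linear function, and a constant vector field.

The commutator of $A_\eta$ with each summand of $R$, with $A_{e_i}$, or with $\partial_{y_i}$ is a function of $y$ alone. Hence, with $\dot H=\partial_{S_1\eta}H$,

$$
[A_\eta,[\mathcal L,A_\xi]]+A_{\dot H\xi}=c(y)\cdot\partial_y+g(y),\qquad c=\dot HS_1\xi .
$$

This operator preserves $\mathcal E$. The field $c$ is the same in both networks, whereas $g$ is a priori a pair $(g,g')$. Apply the operator to $1$ and multiply by the common function $g-g'$. Since $y$ has the same law in both networks, we get $\mathbb E[(g-g')^2(y)]=0$. Thus $g=g'$, and $c\cdot\partial_y$ preserves $\mathcal E$.

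Commuting again with $A_\eta$ and repeating this argument gives the same conclusion for every derivative of $c$. By Lemma 5.1(ii), the fields so obtained span $\mathbb R^d$ at each point. A partition of unity then shows that $\chi(y)\,\xi\cdot\partial_y$ preserves $\mathcal E$ for every $\chi\in C_c^\infty$. Replace $\chi$ by $\chi(\cdot/n)$, with $\chi(0)=1$, and let $n\to\infty$. ∎

Let $\mathcal K$ be the vector space of pairs of constant vectors $\alpha$ for which $\alpha\cdot\partial$ is matched. We write $\alpha^k$ and $\ell^k$ for the components along $x^k$.

**Proposition 5.4.** (Every agent is reached). *Let $k$ be an agent of either network, and let $\xi\in\mathbb R^d$.*

*(i) There is $\alpha\in\mathcal K$ with $\alpha^k=\xi$.*

*(ii) There is a matched affine operator with $\ell^k=\xi$ and $\alpha^k=0$.*

*Proof.* The drift of agent $k$ depends on the other agents only through $\sum_j\mathsf a_{kj}\Theta(x^j,z^j)$, where

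$$
\Theta=\begin{bmatrix}\gamma&1\\-1&0\end{bmatrix}\otimes\mathrm I_d .
$$

The upper left block of $\Theta^r$ is $\theta_r\mathrm I$, where $\theta_0=1$, $\theta_1=\gamma$ and $\theta_{r+1}=\gamma\theta_r-\theta_{r-1}$. Since $\gamma\ge2$, every $\theta_r$ is positive.

For (i), let $\alpha\in\mathcal K$. By (5.1), the operator

$$
\tau^{-1}\big(e^{\tau\alpha\cdot\partial}\mathcal Le^{-\tau\alpha\cdot\partial}-\mathcal L\big)=\tau^{-1}\big(b(v+\tau\alpha)-b(v)\big)\cdot\partial
$$

is matched. Its coefficients are bounded and their derivatives are $O(1/\tau)$. Along a subsequence $\tau\to\infty$, it therefore converges to a constant field $\alpha_+\in\mathcal K$.

Start from $\xi\cdot\partial_y$ and repeat this step $r$ times. By induction, the result vanishes at agents whose shortest path to agent 1 is longer than $r$. At an agent $k$ whose shortest path has length exactly $r$, it equals $(\mathsf A^r)_{k1}\Theta^r(\xi,0)$. Its $x^k$-component is a positive multiple of $\xi$. Strong connectivity gives (i).

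For (ii), let $h=\ell\cdot v+c+\alpha\cdot\partial$ be matched. Then so is

$$
[\mathcal L,h]=\ell\cdot b+(Q\ell-Db\,\alpha)\cdot\partial .
$$

Conjugate by the translation $\tau\beta$ and average over a nondegenerate centered Gaussian $\beta\in\mathcal K$. The average is a dominated limit of finite averages, so it is matched. It has the same form, with $b$ replaced by $b_\tau(v)=\mathbb E\,b(v+\tau\beta)$.

By (i), each $\nabla f_k$ is thereby convolved with a nondegenerate Gaussian of scale $\tau$. Hence $Db_\tau$ is bounded and its derivatives are $O(1/\tau)$. Along a subsequence, $Db_\tau$ tends to a constant matrix $J$ whose off-diagonal blocks are $\mathsf a_{kj}\Theta$.

Applying the averaged operator to $1$ shows that $\int\ell\cdot b_\tau\,\mathrm d\mu$ is the same in both networks. Subtract this scalar and pass to the limit. The result is a matched affine operator with linear part $J^\top\ell$.

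Start from $h=\xi\cdot y$ and repeat this step $r$ times, where $r$ is the length of a shortest path from 1 to $k$. As before, $\ell^k=(\mathsf A^r)_{1k}\theta_r\xi$. Rescale, and use (i) to cancel $\alpha^k$. ∎

### 5.3. Functions of the hidden estimates

Let $\mathcal F$ be the space of matched multiplication operators of the form $g=\sum_kg_k(x^k)$, where each $g_k$ is real on $\mathbb R^d$ and is bounded and holomorphic in a tube. The space $\mathcal F$ is invariant under translations by $\mathcal K$. By (2.1) and (A2), it is closed under

$$
\Gamma(g,\tilde g):=[[\mathcal L,g],\tilde g]=\sum_k\nabla g_k^\top S_k\nabla\tilde g_k .
$$

**Lemma 5.5.** (Hessians appear in matched functions). *For every agent $k$ of either network and all $\xi,\eta\in\mathbb R^d$, there is $g\in\mathcal F$ with $g_k=\xi^\top\nabla^2f_k\,\eta$ up to a constant.*

*Proof.* Take $h$ as in Proposition 5.4(ii), and $\beta\in\mathcal K$ with $\beta^k=\eta$. Conjugate $[\beta\cdot\partial,\mathcal L]$ by $e^{\tau h}$ and divide by $\tau$. By (5.1), this gives the matched operator

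$$
\big(Db(v+\tau\alpha)\beta\big)\cdot(\tau^{-1}\partial-\ell).
$$

Its first-order part tends to zero as $\tau\to\infty$, because $Db$ and its derivatives are bounded. Up to a constant independent of $\tau$, the remaining part is

$$
\sum_j(\ell^j)^\top\nabla^2f_j(x^j+\tau\alpha^j)\,\beta^j .
$$

By Montel's theorem, all summands converge along a subsequence, in both networks. The $k$th summand does not depend on $\tau$, since $\alpha^k=0$. ∎

We have no control over the other summands. The next result shows that none is needed.

**Proposition 5.6.** (Local coordinates). *In each network, there are finitely many members of $\mathcal F$ whose gradients span the whole $x$-space at almost every point.*

*Proof.* By analyticity, it suffices to find one point at which the gradients of $\mathcal F$ span. Suppose $x^1,\dots,x^{k-1}$ have been chosen so that $g\mapsto(\nabla g_j(x^j))_{j<k}$ is onto. Its kernel $\mathcal F^0$ has finite codimension in $\mathcal F$. We need a point $x^k$ at which the vectors $\nabla g_k(x^k)$, $g\in\mathcal F^0$, span $\mathbb R^d$.

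Suppose there is none, and take a point where their rank is maximal. By the constant rank theorem, there is a regular curve through it on which $g_k$ is constant for every $g\in\mathcal F^0$. Let $\mathcal F_k$ be the space of $k$th summands of members of $\mathcal F$, constants included. Its restriction to the curve is then finite-dimensional.

On the other hand, $\mathcal F_k$ is invariant under all translations, by Proposition 5.4(i). It is closed under $(g,\tilde g)\mapsto\nabla g^\top S_k\nabla\tilde g$. By Lemmas 5.5 and 5.1(i), no nonzero directional derivative annihilates it. This contradicts Lemma A.1. ∎

### 5.4. Affine correspondences between the networks

Symmetries may prevent $\mathcal F$ from separating points. We now describe the resulting ambiguity. For $\alpha,\beta\in\mathcal K$, define the matched vector field

$$
X_{\alpha\beta}\cdot\partial_x:=[\alpha\cdot\partial,[\beta\cdot\partial,\mathcal L]],\qquad X_{\alpha\beta}^k=-\partial_{\alpha^k}\partial_{\beta^k}\nabla f_k(x^k). \tag{5.2}
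$$

Both $\alpha\cdot\partial$ and $X_{\alpha\beta}\cdot\partial_x$ map $\mathcal F$ into itself.

Choose a countable family $\mathbf g\subset\mathcal F$ with the following properties. It contains the functions $\tanh y_i$ and those of Proposition 5.6 for both networks. It is closed under $\Gamma$, and under the fields $\alpha\cdot\partial$ and (5.2) for $\alpha,\beta$ in a basis of $\mathcal K$. We regard $\mathbf g$ as a map from the disjoint union of the two $x$-spaces into a compact product of intervals.

By symmetry, assume $N\ge N'$. A *chart* is an open ball, in either $x$-space, on which some members of $\mathbf g$ form a coordinate system. Countably many charts cover both spaces up to a null set. Fix one of them, $U$, in $\mathcal N$.

A *sheet* is an affine bijection $\Psi x=Tx+s$, from the $x$-space of $\mathcal N$ onto that of $\mathcal N$ or of $\mathcal N'$, such that $\mathbf g\circ\Psi=\mathbf g$. A subscript $\Psi$ marks objects of the target network.

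**Proposition 5.7.** (Decomposition into sheets). *There is a countable set $\mathfrak S$ of sheets, containing the identity, such that the sets $\Psi(U)$ are disjoint up to null sets and*

$$
\sum_{\Psi\in\mathfrak S}\int_{\{x\in\Psi(U)\}}\varphi(\Psi^{-1}x)\,u\,\mathrm d\omega=0 \tag{5.3}
$$

*for all $u\in\mathcal E_a$ and all bounded Borel functions $\varphi$ on $U$.*

*Proof.* Let $U'$ be a chart of the countable cover, with coordinates $g_I$. Consider the analytic map $\Phi=(g_I|_{U'})^{-1}\circ g_I$ on the open subset of $U$ where it is defined. Any point of $U'$ at which $\mathbf g$ takes the value $\mathbf g(x)$ must be $\Phi(x)$.

On each connected component of the domain, the equality $\mathbf g\circ\Phi=\mathbf g$ holds either on a null set or everywhere. In the second case $\Phi$ is an immersion, and hence a local diffeomorphism, because $N\ge N'$. Since $\mathbf g$ is closed under $\Gamma$, the matrix $D\Phi\,S\,D\Phi^\top$ equals the matrix $S$ of the target network. So $\Phi$ is a local isometry between Euclidean spaces, and is therefore affine. By analyticity, its affine extension is a sheet.

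Let $\mathfrak S$ consist of the sheets so obtained. For $x\in U$ outside a null set, the points $\Psi x$ are distinct, and they include every point of the covered region at which $\mathbf g$ equals $\mathbf g(x)$. Since $\mathbf g$ is injective on $U$, the sets $\Psi(U)$ are disjoint up to null sets.

For $u\in\mathcal E_a$ we have $\omega(\pi(\mathbf g)u)=0$ for every polynomial $\pi$. By the Stone–Weierstrass theorem, the image of the measure $u\,\omega$ under $\mathbf g$ is zero. Evaluate it on $\mathbf g(Y)$, where $Y\subset U$ is compact and avoids the exceptional null set. This gives (5.3) for the indicator of $Y$. Inner regularity gives the general case. ∎

Let $B(x)=-\nabla^2\tilde f(x)-\gamma\mathbf L$ be the Jacobian, with respect to $x$, of the drift of $x$.

**Lemma 5.8.** (Structure of a sheet). *Every sheet has the following properties.*

*(i) $TST^\top=S_\Psi$. Moreover, $\Psi$ carries the $x$-component of each $\alpha\in\mathcal K$, and each $X_{\alpha\beta}$, to its counterpart in the target network.*

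*(ii) After relabeling the target's agents other than agent 1, $T=\operatorname{diag}(T_1,\dots,T_N)$, with $T_1=\mathrm I$ and $s^1=0$.*

*(iii) The matrix $E_\Psi:=S^{-1}\big(T^{-1}B_\Psi(\Psi x)T-B(x)\big)$ does not depend on $x$, and is bounded uniformly in $\Psi$.*

*Proof.* Item (i) follows from the closure properties of $\mathbf g$, the chain rule, and Proposition 5.6.

For (ii), let $\mathcal M$ be the span of the block-diagonal matrices $DX_{\alpha\beta}(x)$. By (i), $T\mathcal MT^{-1}=\mathcal M_\Psi$. Take differences in $x^k$ alone. By Proposition 5.4(i) and Lemma 5.1(iii), $\mathcal M$ contains every matrix that has an element of $\mathcal H(f_k)$ in the $k$th diagonal block and zeros elsewhere.

By irreducibility, an $\mathcal M$-invariant subspace that contains a vector with nonzero $k$th component contains the whole $k$th coordinate space. So the coordinate spaces are exactly the minimal nonzero invariant subspaces, and $T$ permutes them. The functions $\tanh y_i$ give $(\Psi x)^1=x^1$.

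For (iii), note that $DX_{\alpha\beta}=\partial_\alpha\partial_\beta B$, so (i) gives $\partial_\alpha\partial_\beta E_\Psi=0$. By (ii), the off-diagonal blocks of $E_\Psi$ are constant, and the $k$th diagonal block depends only on $x^k$. Since $\alpha^k,\beta^k$ are arbitrary, this block is affine. It is bounded, hence constant. The uniform bound holds because (i) bounds $T$ and $T^{-1}$. ∎

### 5.5. Proof of Theorem 4.1

*Step 1: localization.* On each sheet $\Psi\in\mathfrak S$, relabel the agents as in Lemma 5.8 and write the state as $(\Psi x,z)$ with $x\in U$. Objects are now families indexed by the sheets. We call a family *common* if it is the same on all sheets.

Let $\tilde{\mathcal E}$ be the span of the products $\varphi(x)u$, with $\varphi\in C_c^\infty(U)$ common and $u\in\mathcal E_a$. By (5.3), the restriction $\tilde\omega$ of $\omega$ to the sheets annihilates $\tilde{\mathcal E}$. We call an operator *locally matched* if it preserves $\tilde{\mathcal E}$.

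Common smooth functions of $x$ are locally matched. So is every matched differential operator $R$ of order at most two. Indeed, write $\varphi$ in the coordinates $g_i\in\mathbf g$ of the chart $U$, with partial derivatives $\varphi_i,\varphi_{ij}$. Then

$$
R\varphi=\varphi R+\sum_i\varphi_i\,[R,g_i]+\tfrac12\sum_{i,j}\varphi_{ij}\,[[R,g_i],g_j].
$$

By Lemma 5.1(ii) and Proposition 5.4(i), we may shrink $U$ so that the following holds.

(∗) For each $k$, some $d$ of the common fields $\partial^IX_{\alpha\beta}$, with $|I|\ge2$ and all derivatives taken in $x^k$, form a basis of the $k$th coordinate space throughout $U$.

*Step 2: the entries of $E$ are locally matched.* Let $A_i$ be the scalar components of $S^{-1}[\mathcal L,x]$. Each is the sum of $\partial_i=\partial/\partial x_i$, a function, and a constant derivative in $z$. The $x$-Jacobian of these functions is $C+E$, where $C=S^{-1}B$ is common. Thus, for a vector field $Y(x)$ and a function $w(x)$,

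$$
[A_i,\,Y\cdot\partial_x+w]=\partial_iY\cdot\partial_x+\partial_iw-\big((C+E)Y\big)_i. \tag{5.4}
$$

In particular, derivatives of locally matched functions of $x$ are locally matched.

Take $X=X_{\alpha\beta}$. Applying (5.4) twice and discarding common functions, we find that

$$
W_i=\partial_iX\cdot\partial_x-(EX)_i,\qquad
W_{ij}=\partial_i\partial_jX\cdot\partial_x-(E\partial_jX)_i-(E\partial_iX)_j
$$

are locally matched.

Let $i$ be a coordinate of agent $k$, and $j$ a coordinate of an agent $l\ne k$. Then $\partial_i\partial_jX=0$, so $W_{ij}$ is a function. Moreover, $\partial_jX$ does not depend on $x^k$. Differentiating $W_{ij}$ in $x^k$ shows that $(E\,\partial^IX)_j$ is locally matched for the fields in (∗). Hence so are the entries of the off-diagonal block $E_{lk}$.

For the diagonal blocks, let $\delta\in\mathcal K$, with common $x$-component $\delta_x$. The function

$$
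[\delta\cdot\partial,\,X\cdot\partial_x]-\sum_i(\delta_x)_iW_i=\delta_x^\top EX
$$

is locally matched. Differentiating in $x^k$ and using (∗), we see that $\sum_l(\delta^l)^\top E_{lk}$ is locally matched. The terms with $l\ne k$ have already been treated, and $\delta^k$ is arbitrary. So the entries of $E_{kk}$ are locally matched too.

*Step 3: the digraph.* Choose $c>\sup_\Psi|E_\Psi|^2$, using the Frobenius norm. By Step 2,

$$
\tilde\omega\big((1-|E|^2/c)^n\,u\big)=0\qquad\text{for all }u\in\tilde{\mathcal E}\text{ and all }n.
$$

Let $n\to\infty$. The restriction of $\tilde\omega$ to the sheets with $E_\Psi=0$ then still annihilates $\tilde{\mathcal E}$. We discard all other sheets. The identity sheet remains.

On a remaining sheet, let $\hat{\mathsf a}_{kj}$ be the weights of the target network. The off-diagonal blocks of $E_\Psi=0$ read

$$
\hat{\mathsf a}_{kj}\,T_k^{-1}T_j=\mathsf a_{kj}\,\mathrm I .
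$$

Since $T_1=\mathrm I$ and the digraph is strongly connected, $T_k=\tau_k\mathrm I$ with $\tau_k>0$, and $\hat{\mathsf a}_{kj}=\mathsf a_{kj}\tau_k/\tau_j$. Both digraphs are weight-balanced, so

$$
0=\sum_{k,j}(\hat{\mathsf a}_{kj}-\mathsf a_{kj})\log\frac{\tau_k}{\tau_j}
=\sum_{k,j}\mathsf a_{kj}\Big(\frac{\tau_k}{\tau_j}-1\Big)\log\frac{\tau_k}{\tau_j}.
$$

Every term of the last sum is nonnegative. Hence all $\tau_k$ equal 1, so $T=\mathrm I$ and $\mathsf A_\Psi=\mathsf A$. The diagonal blocks of $E_\Psi=0$ now give

$$
\nabla\tilde f_\Psi(x+s)=\nabla\tilde f(x)+p\qquad\text{for all }x, \tag{5.5}
$$

where the constant vectors $s$ and $p$ depend on the sheet.

*Step 4: the shifts and the slopes.* Since $E=0$, repeated use of (5.4) shows that every $\partial^IX\cdot\partial_x$ is locally matched. By (∗), so is $\partial_x$.

Subtract from $\mathcal L$ the common operator $-(\nabla\tilde f+\gamma\mathbf Lx)\cdot\partial_x+\frac12\partial_x^\top S\partial_x$. What remains is the locally matched operator

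$$
\mathcal L_1=K\cdot\partial_x+(\mathbf Lx)\cdot\partial_z+\mathcal L_2,
$$

where

$$
K=-p-\gamma\mathbf Ls-\mathbf Lz+Q^{xz}\partial_z,\qquad
\mathcal L_2=(\mathbf Ls)\cdot\partial_z+\tfrac12\partial_z^\top Q^{zz}\partial_z .
$$

Here $Q^{xz}$ and $Q^{zz}$ are blocks of the noise covariance of the sheet.

The components of $K=[\mathcal L_1,x]$ and of $\mathbf L^\top\partial_z=[\partial_x,\mathcal L_1]$ are locally matched. Because $\sum_k\partial_{z^k}=0$, so are the components of $\partial_z$. It follows that $\mathcal L_2$ is locally matched.

Now suppose $R=c+m\cdot\partial_z$ is locally matched, with constants $c,m$ that depend on the sheet. Then $[R,K]=-\mathbf Lm$ is locally matched. Hence so is $m\cdot\partial_z=(\mathbf L^+\mathbf Lm)\cdot\partial_z$, and therefore so is $c$. Apply this observation to the components of

$$
[\mathcal L_2,K]=-\mathbf L^2s-\mathbf LQ^{zz}\partial_z,\qquad
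(\mathbb 1^\top\otimes\mathrm I)K=-\sum_kp_k+(\mathbb 1^\top\otimes\mathrm I)Q^{xz}\partial_z .
$$

Since $s^1=0$, the vector $s$ is a fixed linear function of $\mathbf L^2s$. So the components of $q:=(s,\sum_kp_k)$ are locally matched.

Fix a nonnegative, nonzero $\varphi\in C_c^\infty(U)$. All moments of the image of $\varphi\,\tilde\omega$ under $q$ vanish. By (5.5), $|q|\le C(1+|\Psi x|)$ for $x\in U$, so this signed measure has finite exponential moments. It is therefore zero.

The identity sheet contributes positive mass at $q=0$. Only sheets with target $\mathcal N'$ carry negative mass, so one of them has $q=0$. That sheet gives $N'=N$ and $\mathsf A'=\mathsf A$ after relabeling. By (5.5), it also gives $\nabla f_k'=\nabla f_k+p_k$ with $\sum_kp_k=0$. ∎

## 6. Conclusions

We have studied what persistent noise exposes in proportional-integral distributed optimization. For admissible networks, the stationary motion of one agent's estimate determines the weighted digraph up to relabeling, and all the objectives up to affine terms whose slopes sum to zero. The noise supplies the excitation, and the nonlinearity of the gradients removes the ambiguities present in linear networks.

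The proof uses correlations of all orders and arbitrarily large translations. It yields neither an efficient estimator nor a finite-time guarantee. Open directions include the observation time needed to learn about an agent at a given distance, objectives that are not analytic, and networks in which only some objectives are irreducible.

## References

[1] F. Albertini and E. D. Sontag, *For neural networks, function determines form*, Neural Networks, 6 (1993), pp. 975–990.

[2] A. El Mrini, E. Cyffers, and A. Bellet, *Privacy attacks in decentralized learning*, in International Conference on Machine Learning, 2024.

[3] B. Gharesifard and J. Cortés, *Distributed continuous-time convex optimization on weight-balanced digraphs*, IEEE Transactions on Automatic Control, 59 (2014), pp. 781–786.

[4] J. Gonçalves and S. Warnick, *Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks*, IEEE Transactions on Automatic Control, 53 (2008), pp. 1670–1674.

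[5] N. Gupta, S. Gade, N. Chopra, and N. H. Vaidya, *Preserving statistical privacy in distributed optimization*, IEEE Control Systems Letters, 5 (2021), pp. 779–784.

[6] M. Hazewinkel and S. I. Marcus, *On Lie algebras and finite dimensional filtering*, Stochastics, 7 (1982), pp. 29–62.

[7] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, *Identifiability of dynamical networks with partial node measurements*, IEEE Transactions on Automatic Control, 64 (2019), pp. 2240–2253.

[8] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf, *Nonlinear causal discovery with additive noise models*, in Advances in Neural Information Processing Systems 21, 2008.

[9] V. Jurdjevic and I. Kupka, *Polynomial control systems*, Mathematische Annalen, 272 (1985), pp. 361–368.

[10] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[11] M. Maithripala, C. Qiu, and Z. Lin, *Communication-efficient differentially private gradient tracking for distributed optimization via local updates*, arXiv:2610.04854, 2026.

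[12] D. Mateos-Núñez and J. Cortés, *Noise-to-state exponentially stable distributed convex optimization on weight-balanced digraphs*, SIAM Journal on Control and Optimization, 54 (2016), pp. 266–290. Statement numbers refer to the preprint version.

[13] E. Nozari, P. Tallapragada, and J. Cortés, *Differentially private distributed convex optimization via functional perturbation*, IEEE Transactions on Control of Network Systems, 5 (2018), pp. 395–408.

[14] H. J. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Mathematical Systems Theory, 10 (1977), pp. 263–284.

[15] R. Vizuete and J. M. Hendrickx, *Nonlinear network identifiability with full excitations*, preprint, 2024.

[16] J. Wang and N. Elia, *Control approach to distributed optimization*, in Allerton Conference on Communication, Control, and Computing, 2010, pp. 557–561.

## Appendix

The following lemma is used in the proof of Proposition 5.6.

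**Lemma A.1.** *Let $S\succ0$, and let $\mathcal V$ be a translation-invariant linear space of smooth functions on $\mathbb R^d$ that are bounded together with all their derivatives. Suppose that $\mathcal V$ is closed under $\Gamma(g,\tilde g)=\nabla g^\top S\nabla\tilde g$, and that no $\partial_\xi$ with $\xi\neq0$ annihilates $\mathcal V$. Then the restriction of $\mathcal V$ to any regular curve is infinite-dimensional.*

*Proof.* Let $\xi\ne0$ be tangent to the curve at some point, and choose $g\in\mathcal V$ with $\partial_\xi g\not\equiv0$. If the Fourier transform $\hat g$ were supported in $\xi^\perp$, some power of $\partial_\xi$ would annihilate $g$. Boundedness would then force $\partial_\xi g=0$. So there is $\kappa\in\operatorname{supp}\hat g$ with $\kappa\cdot\xi\ne0$.

For any $m$, we can therefore choose points $c_1,\dots,c_m$ on the curve such that the numbers $e^{\mathrm i\kappa\cdot c_j}$ are distinct. We claim that the evaluations at these points are linearly independent on $\mathcal V$.

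Suppose $\sum_j\lambda_ju(c_j)=0$ for all $u\in\mathcal V$. Given $a_1,\dots,a_n\in\mathbb R^d$, define

$$
u_1=g(\cdot+a_1),\qquad u_r=\Gamma\big(g(\cdot+a_r),u_{r-1}\big)\quad(2\le r\le n).
$$

These functions lie in $\mathcal V$, so $\sum_j\lambda_ju_n(c_j)=0$ for all $(a_1,\dots,a_n)$. This identity says that $g(a_1)\cdots g(a_n)$ is annihilated by a constant-coefficient difference-differential operator whose symbol is

$$
(-1)^{n-1}\Big(\sum_j\lambda_je^{\mathrm ic_j\cdot(\kappa_1+\dots+\kappa_n)}\Big)\prod_{r=2}^n\kappa_r^\top S(\kappa_1+\dots+\kappa_{r-1}).
$$

The symbol must vanish on the support of $\hat g\otimes\dots\otimes\hat g$, which contains $(\kappa,\dots,\kappa)$. The product is nonzero at that point. Hence $\sum_j\lambda_je^{\mathrm in\kappa\cdot c_j}=0$ for all $n\ge1$, and the Vandermonde determinant gives $\lambda=0$. Since $m$ is arbitrary, the result follows. ∎
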